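\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{exa}{Example}
\newtheorem*{exac}{Example 1 (continued)}
\newtheorem{remark}{Remark}

\newcommand{\Ss}{\mathcal S}
\newcommand{\As}{\mathcal A}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Ys}{\mathcal Y}
\newcommand{\wass}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\abar}{\overline{\alpha}}
\newcommand{\astar}{\alpha^\star}

\title{Minimax Performance Guarantees of Imitator Policies\\ in Lipschitz Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Lipschitz Markov Decision Process, Behavioral Cloning (BC) with Wasserstein error $\varepsilon$ can lose about $\varepsilon^{\abar}$ in return. The exponent $\abar$, found by Maran, Metelli and Restelli, depends on the Lipschitz constant of the policy and is close to zero for common discount factors. We ask whether a better imitator can avoid it. We first compute the worst-case loss of BC exactly. We then show that, with $n$ demonstrations of a Lipschitz expert supported on a set of dimension $d$, no learner beats the rate $n^{-\abar/d}$ by a polynomial factor, however contractive the dynamics. Our main result is that this barrier disappears when the expert is optimal for the unknown reward. A stationary deterministic imitator, computed from the demonstrations alone, then loses $\widetilde{\mathcal O}(n^{-\min\{\astar/d,\,1/(d+1)\}})$, where $\astar$ depends only on the discount factor and on the dynamics. The expert may be discontinuous, the dynamics may be stochastic and unstable, and no noise is injected. We prove that this exponent is optimal.
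\end{abstract}

\section{Introduction}

Showing an agent how to perform a task is often easier than writing a reward function for it. Imitation Learning (IL) studies how to turn such demonstrations into a policy. Its most common form, Behavioral Cloning (BC), fits the expert's actions by supervised learning. The fitted policy makes small mistakes, which lead it to states where it makes larger ones \citep{ross}. With finitely many actions, the cost of this compounding is well understood \citep{rajaraman,foster}.

For continuous actions, \citet{maran} bounded the performance gap in terms of the Wasserstein error $\varepsilon$ of the imitator. If the dynamics is $L_p$-Lipschitz, the imitator is $L_\pi$-Lipschitz and the discount factor is $\gamma$, the gap is $\mathcal O(\varepsilon^\alpha)$ for every $\alpha<\abar$, where
\begin{equation}\label{eq:exp}
\abar:=\alpha(\Lambda),\qquad \Lambda:=L_p(1+L_\pi),\qquad
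\alpha(L):=\max\{\alpha\in(0,1]:\gamma L^\alpha\le1\}.
\end{equation}
The endpoint $\alpha=\abar$, for $\gamma\Lambda>1$, follows from the modulus of continuity of \citet{harder}.

Later work has approached the problem through stability. \citet{simchowitz} proved exponential compounding for restricted imitators when the dynamics is stable, and for all imitators when it is not. \citet{zhang} prevent it by action chunking in deterministic stable systems, or by perturbing the demonstrations in smooth systems. \citet{lazzati} reduce it in marginally stable systems by acting on past observations. \citet{block} and \citet{cao} rely on incremental stability, combined with a total-variation type of continuity of the policy or with a learned model. To our knowledge, it has remained open whether $\abar$ is a limit of BC or a limit of offline imitation in general Lipschitz MDPs.

\paragraph{Original Contributions}
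We answer this question. Below, $n$ is the number of demonstrations and $d$ is the covering dimension of the state-action pairs visited by the expert.
\begin{enumerate}
\item Under the hypotheses of \citet{maran}, we find the exact worst-case gap for a given small $\varepsilon$. It is smaller than the previous best bound by a factor of order $(1-\gamma)^{-(1-\abar)}$ (Section~\ref{sec:exact}).
\item For arbitrary deterministic Lipschitz experts, the minimax gap is $n^{-\abar/d+o(1)}$. The lower bound holds for every learner and for arbitrarily small $L_p$ (Section~\ref{sec:all}).
\item For optimal experts, with no regularity at all, the minimax gap is
\[
n^{-\beta+o(1)},\qquad \beta:=\min\Big\{\frac{\astar}{d},\frac1{d+1}\Big\},\qquad \astar:=\alpha(L_p).
\]
It is attained by a polynomial-time algorithm that observes no rewards and never interacts with the environment (Section~\ref{sec:opt}).
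\end{enumerate}
The third point is the main result. It removes $L_\pi$ from the exponent, and it gives the rate $n^{-1/(d+1)}$ whenever $\gamma L_p\le1$.

\section{Preliminaries}

We fix the notation (Section~\ref{sec:math}), the environment (Section~\ref{sec:mdp}) and the learning protocol (Section~\ref{sec:learn}).

\subsection{Mathematical Background}\label{sec:math}

\paragraph{Notation}
We write $\nu(f)$ for the integral of $f$ with respect to $\nu$, and $\delta_x$ for the Dirac measure at $x$. The symbol $\widetilde{\mathcal O}$ hides powers of $\log n$. A map is $(\alpha,L)$-H\"older continuous (HC) if it sends points at distance $x$ to points at distance at most $Lx^\alpha$. It is $L$-Lipschitz continuous (LC) if this holds with $\alpha=1$. The Wasserstein distance $\wass(\nu,\nu')$ is the supremum of $\nu(f)-\nu'(f)$ over $1$-LC functions $f$. On compact spaces, it equals the least expected distance under a coupling.

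\paragraph{A Modulus of Continuity}
For $\gamma\in(0,1)$, let $H:=1/(1-\gamma)$ and
\[
\omega_L(x):=\sum_{t\ge0}\gamma^t\min\{1,L^tx\}.
\]
This function is concave and nondecreasing. If $\gamma L>1$ and $0<x\le1$, then (Lemma~\ref{lem:omega})
\begin{equation}\label{eq:omega}
\gamma H\,x^{\alpha(L)}\le\omega_L(x)\le\Big(H+\frac{\gamma L}{\gamma L-1}\Big)x^{\alpha(L)}.
\end{equation}

\subsection{Markov Decision Processes}\label{sec:mdp}

A Markov Decision Process (MDP) has states $\Ss$, actions $\As$, transition kernel $p$, reward $r$, discount factor $\gamma$ and initial law $\mu$. We take $(\Ss,d_\Ss)$ and $(\As,d_\As)$ to be compact metric spaces, and we give $\Zs=\Ss\times\As$ the metric $d_\Zs=d_\Ss+d_\As$. For $f:\Ss\to\mathbb R$, let $pf(z):=\int f(s')\,p(\mathrm ds'|z)$.

\paragraph{Value Functions}
A policy $\pi$ has value functions $V^\pi$ and $Q^\pi=r+\gamma pV^\pi$, and return $J^\pi=\mu(V^\pi)$. The optimal value functions are $V^*$ and $Q^*$. The expert is $\pi_E$ and the imitator is $\pi_I$. We denote by $\mu_t$ and $\nu_t$ the laws of $s_t$ and of $(s_t,a_t)$ under the expert. The expert is \emph{optimal} if $J^{\pi_E}=\mu(V^*)$.

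\paragraph{Lipschitz MDPs}
The following condition is in force throughout.
\begin{ass}[Lipschitz MDP]\label{ass:lip}
The map $z\mapsto p(\cdot|z)$ is $L_p$-LC for $\wass$, with $L_p>0$. The reward is $1$-LC, and $\Zs$ has diameter at most $1$.
\end{ass}
The last two conditions only fix the units. For an $L_r$-LC reward and diameter $D$, divide distances by $D$ and rewards by $L_rD$. In these units, any two values differ by at most $H$. A policy is $L_\pi$-LC if $s\mapsto\pi(\cdot|s)$ is $L_\pi$-LC for $\wass$.

We often use the following consequence of an optimal coupling and Jensen's inequality. If $\varphi$ is concave and nondecreasing, and $|f(s)-f(s')|\le\varphi(d_\Ss(s,s'))$ for all $s,s'$, then
\begin{equation}\label{eq:jensen}
|pf(z)-pf(z')|\le\varphi\big(L_p\,d_\Zs(z,z')\big)\qquad\text{for all }z,z'.
\end{equation}

\subsection{Learning from Demonstrations}\label{sec:learn}

A \emph{learner} receives the states and actions of $n$ independent expert trajectories. It knows the metric spaces, $\gamma$ and the Lipschitz constants. It does not know $p$ or $r$, and it never observes rewards. It may randomize and may return any history-dependent policy.

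\begin{ass}[Dimension]\label{ass:dim}
There are $d\ge1$, $c_0\ge4$ and a Borel set $\Gamma\subseteq\Zs$ with $\nu_t(\Gamma)=1$ for all $t$, such that for every $\rho\in(0,1]$ the set $\Gamma$ splits into at most $(c_0/\rho)^d$ Borel sets of diameter at most $\rho$.
\end{ass}
For subsets of Euclidean spaces one can take $d=\dim\Ss+\dim\As$, and $d=\dim\Ss$ if the expert is deterministic and Lipschitz.

Fix $\gamma,L_p,d,c_0$. Among the pairs of an MDP and an expert that satisfy both assumptions, let $\mathcal C_{\rm Lip}$ contain those with a deterministic $L_\pi$-LC expert, and let $\mathcal C_{\rm opt}$ contain those with an optimal expert. The \emph{minimax gap} of a class $\mathcal C$ is
\[
\mathfrak R_n(\mathcal C):=\inf_{\text{learners}}\ \sup_{\mathcal C}\ \E\big[J^{\pi_E}-J^{\pi_I}\big].
\]

\section{Bounds for Imitating an Arbitrary Expert}

The error of BC is measured on the expert's discounted state distribution:
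\[
\varepsilon:=(1-\gamma)\sum_{t\ge0}\gamma^te_t,\qquad
e_t:=\E_{s\sim\mu_t}\big[\wass(\pi_E(\cdot|s),\pi_I(\cdot|s))\big].
\]
In terms of $\varepsilon$, the guarantee we start from reads as follows.

\begin{thm}[\citealp{maran}]\label{thm:old}
If $\pi_I$ is $L_\pi$-LC and $0<\alpha<\abar$, then
\[
J^{\pi_E}-J^{\pi_I}\le\frac{H\,\varepsilon^\alpha}{1-\gamma\Lambda^\alpha}.
\]
\end{thm}

That paper shows the exponent to be tight for one family of imitators with $L_\pi=0$. This does not tell whether the factor $1+L_\pi$ is needed, although it can dominate the result.

\begin{exa}
Let $\gamma=0.99$ and $L_p=L_\pi=1$. The dynamics expands no distance, and $\alpha(L_p)=1$. Still, $\abar\approx0.0145$. Halving $\varepsilon^{\abar}$ requires dividing $\varepsilon$ by more than $10^{20}$.
\end{exa}

\subsection{The Exact Bound based on Wasserstein Distance}\label{sec:exact}

When $\gamma\Lambda<1$ the gap is already known to be linear in $\varepsilon$ \citep{maran}. In the remaining case we can compute it.

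\begin{thm}[Exact Error of BC]\label{thm:exact}
Let $\gamma\Lambda\ge1$. For every expert and every $L_\pi$-LC imitator,
\[
J^{\pi_E}-J^{\pi_I}\le\omega_\Lambda(H\varepsilon).
\]
Whenever $0<H\varepsilon\le L_\pi/(1+L_\pi)$, equality holds for some MDP, some optimal expert and some $L_\pi$-LC imitator with error $\varepsilon$.
\end{thm}

\begin{proof}
Let $\nu_t^I$ be the law of $(s_t,a_t)$ under $\pi_I$, and let $y_t=\wass(\nu_t,\nu^I_t)\le1$. If $f$ is $1$-LC on $\Zs$, then $\bar f(s)=\int f(s,a)\pi_I(\mathrm da|s)$ is $(1+L_\pi)$-LC, so $p\bar f$ is $\Lambda$-LC. For $t\ge1$,
\[
\nu_t(f)-\nu_t^I(f)\le e_t+\nu_{t-1}(p\bar f)-\nu^I_{t-1}(p\bar f)\le e_t+\Lambda y_{t-1}.
\]
Likewise $y_0\le e_0$. Since $1/\Lambda\le\gamma$, we get $y_t\le\Lambda^t\sum_{k\le t}\Lambda^{-k}e_k\le\Lambda^tH\varepsilon$. The gap is at most $\sum_t\gamma^ty_t$, which proves the bound.

For equality, put $u=1/(1+L_\pi)$, $\As=[0,L_\pi u]$ and $\Ss=[0,u]\cup\{s_\circ\}$. The initial state $s_\circ$ is at distance $u$ from every other state. Define the $1$-LC function $\psi$ by $\psi(s_\circ)=0$ and $\psi(s)=s$ otherwise. The reward is $-(\psi(s)+a)$ and the next state is $\min\{u,L_p(\psi(s)+a)\}$. The expert $\pi_E\equiv0$ is optimal and has return $0$. The imitator with $\pi_I(s_\circ)=H\varepsilon$ and $\pi_I(s)=L_\pi s$ elsewhere is $L_\pi$-LC and has error $\varepsilon$. By induction, its reward at time $t$ is $-\min\{1,\Lambda^tH\varepsilon\}$.
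\end{proof}

A recursion of this kind was used by \citet{asadi} for errors in the model. \citet{maran} use the performance difference lemma instead. Even with the sharp modulus of the value function \citep[see][]{harder}, that route gives $H\omega_\Lambda(\varepsilon)$. By Equation~\eqref{eq:omega}, for $\gamma\Lambda$ bounded away from $1$ and large $H$, Theorem~\ref{thm:exact} lowers the order from $H^2\varepsilon^{\abar}$ to $H^{1+\abar}\varepsilon^{\abar}$.

\subsection{The Tightness of the Exponent for Every Learner}\label{sec:all}

Theorem~\ref{thm:exact} concerns the worst imitator with a given error. One may hope that memory, randomization or action chunks do better. For an arbitrary expert they do not.

\begin{thm}[Minimax Rate for Lipschitz Experts]\label{thm:lip}
Let $L_p,L_\pi>0$ and $\gamma\Lambda>1$. There is $C$, independent of $n$, such that for all large $n$
\[
n^{-\abar/d}\,e^{-C\sqrt{\log n}\,\log\log n}\le\mathfrak R_n(\mathcal C_{\rm Lip})\le C\,n^{-\abar/d}\log n.
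\]
The upper bound is attained by BC.
\end{thm}

See Appendix~\ref{app:lip} for the proof. In the hard instance, each deviation from the expert slightly biases a random transition, and the expert's own feedback then amplifies the outcome. To correct the bias, the imitator must deviate again, at a larger scale.

The lower bound of \citet{simchowitz} for unrestricted learners uses unstable deterministic dynamics and a stabilizing expert. Ours is complementary: the dynamics is stochastic and can be as contractive as we like, and the instability comes from the expert.

\section{Optimality of the Expert is Enough}\label{sec:opt}

Demonstrations are usually meant to be optimal for some unknown objective. By the equality case of Theorem~\ref{thm:exact}, this does not improve the guarantee of BC. We now show that another imitator can exploit it. Section~\ref{sec:transfer} gives the underlying property, Section~\ref{sec:alg} the imitator, and Section~\ref{sec:main} its guarantee.

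\subsection{The Regularity of the Optimal Value Function}\label{sec:transfer}

The optimal value function is more regular than the value function of a generic policy, because maximizing over actions preserves any modulus of continuity. This observation is classical; see \citet{bernstein} for deterministic systems. We use it in the following form.

\begin{prop}\label{prop:transfer}
If $Q^*(y,a)=V^*(y)$, then for every state $s$ and every integer $T\ge1$,
\[
V^*(s)-Q^*(s,a)\le2T\,d_\Ss(s,y)^{\astar}+2H\gamma^T.
\]
\end{prop}

\begin{proof}
Let $\omega=\omega_{L_p}$, so that $\omega(x)=\min\{1,x\}+\gamma\omega(L_px)$. By Equation~\eqref{eq:jensen}, if $V$ has modulus $\omega$, then so do $r+\gamma pV$ and its maximum over actions. Value iteration from $V=0$ shows that $V^*$ and $Q^*$ have modulus $\omega$. Hence $V^*(s)-Q^*(s,a)\le2\omega(d_\Ss(s,y))$. Each of the first $T$ terms of $\omega(x)$ is at most $(\gamma L_p^{\astar})^tx^{\astar}\le x^{\astar}$, and the others sum to at most $H\gamma^T$.
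\end{proof}

Copying the action of a nearby demonstration is therefore nearly optimal. The imitator need not reproduce the expert's distribution: it is enough to remain close to the data. This is a control problem whose cost is \emph{known}, and we solve it offline.

\subsection{An Imitator that Stays Close to the Data}\label{sec:alg}

In the rest of this section and in Appendix~\ref{app:upper}, $\alpha=\astar$. Set
\[
T=\lceil H\log n\rceil,\qquad m=\lfloor n/T\rfloor,\qquad K=2T^2,\qquad K_t=2T(T-t),
\]
and suppose $n\ge\max\{3,T\}$. Form $T$ disjoint batches of $m$ trajectories. From batch $t\in\{0,\dots,T-1\}$ keep only the transitions at time $t$, denoted by $(s_{t,j},a_{t,j},s'_{t,j})$ for $j=1,\dots,m$.

\paragraph{Planning}
Start from $U_T\equiv H$. For $t=T-1,\dots,0$, use batch $t$ to compute the upper estimates $u_{t,j}$ of $pU_{t+1}(s_{t,j},a_{t,j})$ given by Equation~\eqref{eq:u} below, and set
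\[
\Phi_{t,j}(s)=K_t\,d_\Ss(s,s_{t,j})^\alpha+\gamma u_{t,j},\qquad
U_t(s)=\min\Big\{H,\ \min_j\Phi_{t,j}(s)\Big\}.
\]
In state $s$, \emph{the imitator plays the action $a_{t,j}$ of the pair $(t,j)$ that minimizes $\Phi_{t,j}(s)$.} All ties are broken by index. This is a nearest-neighbor rule in which each demonstration is charged for the risk of leading away from the data.

\paragraph{Estimation}
Let $U:\Ss\to[0,K]$ be $(\alpha,K)$-HC, and let $(z_j,s'_j)_{j\le m}$ be a batch of transitions. We split $U$ by scale. For $0\le i\le i_{\max}:=\lceil\log_2n\rceil$, define
\[
G_i(s)=\inf_{y\in\Ss}\big\{U(y)+K2^{i(1-\alpha)}d_\Ss(s,y)\big\},\qquad
f_i=G_i-G_{i-1},\qquad M_i=2K2^{-i\alpha},
\]
with $G_{-1}=0$. Let $\rho_k(z)$ be the $k$-th smallest of the distances $d_\Zs(z,z_l)$, $l\le m$. Let $N_k(j)$ contain the indices of the $k$ points $z_l$ nearest to $z_j$. Each piece $f_i$ is estimated with its own number of neighbors:
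\begin{align}
B_{i,j,k}&=\Big(1+\frac1T\Big)\frac1k\sum_{l\in N_k(j)}f_i(s'_l)+M_i\Big(2^iL_p\,\rho_k(z_j)+\frac{8T\log n}{k}\Big),\notag\\
u_j&=Kn^{-\alpha}+\sum_{i=0}^{i_{\max}}\min\Big\{M_i,\ \min_{1\le k\le m}B_{i,j,k}\Big\}.\label{eq:u}
\end{align}

\subsection{A Bound without the Lipschitz Constant of the Policy}\label{sec:main}

\begin{thm}[Error Rate for Optimal Experts]\label{thm:main}
Let Assumptions~\ref{ass:lip} and~\ref{ass:dim} hold, and let $\pi_E$ be any optimal expert, possibly stochastic or discontinuous. For a universal constant $C$, the imitator of Section~\ref{sec:alg} satisfies
\[
\E\big[J^{\pi_E}-J^{\pi_I}\big]\le C\,c_0(1+L_p)\,H^5(\log n)^6\;n^{-\beta},\qquad
\beta=\min\Big\{\frac{\astar}d,\frac1{d+1}\Big\}.
\]
Moreover, with probability at least $1-1/n$,
\[
V^*(s)-V^{\pi_I}(s)\le\min_tU_t(s)+2H^2/n\qquad\text{for all }s\in\Ss.
\]
\end{thm}

Appendix~\ref{app:upper} contains the proof. Both terms in $\beta$ are necessary.

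\begin{thm}[Tightness]\label{thm:lower}
For all $\gamma\in(0,1)$, $L_p>0$ and $d\ge1$, there is $C$ such that for all large $n$
\[
\mathfrak R_n(\mathcal C_{\rm opt})\ge n^{-\beta}e^{-C\sqrt{\log n}}.
\]
If $\astar\le d/(d+1)$, the last factor can be replaced by a positive constant.
\end{thm}

This is proved in Appendix~\ref{app:opt}. The term $\astar/d$ comes from the dynamics amplifying one unavoidable mistake. The term $1/(d+1)$ comes from transitions that are too rare to appear in the data, towards which the imitator's own errors can steer it.

The exponent $\beta$ exceeds the exponent $\abar/d$ of BC exactly when $L_\pi>0$ and $\abar<d/(d+1)$. In particular, this holds for any fixed $L_\pi>0$ and $\Lambda>1$ once $\gamma$ is close to $1$.

\begin{exac}
Take $d=4$. The guarantee for BC is about $n^{-0.0036}$, and by Theorem~\ref{thm:lip} no learner has a better exponent for all Lipschitz experts. If the expert is optimal, Theorem~\ref{thm:main} gives $\widetilde{\mathcal O}(n^{-0.2})$ from the same data.
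\end{exac}

\begin{remark}
Optimality enters only through Proposition~\ref{prop:transfer}. Suppose instead that $\pi_E$ is deterministic and that $V^{\pi_E}$ is $(\astar,L_V)$-HC. Equation~\eqref{eq:jensen} gives
\[
V^{\pi_E}(s)-Q^{\pi_E}(s,\pi_E(y))\le(2L_V+1)\,d_\Ss(s,y)^{\astar}.
\]
Once $T\ge L_V+1$, Theorem~\ref{thm:main} and its proof therefore hold with $V^{\pi_E},Q^{\pi_E}$ in place of $V^*,Q^*$. Regularity is thus required of the expert's value function, whereas \citet{maran} require it of the imitator's.
\end{remark}

Several ingredients of the algorithm are borrowed. Penalizing departure from the data appears in \citet{brantley} and \citet{kang}. Pessimistic value iteration with sample splitting is analyzed by \citet{rashidinejad} for finite MDPs with observed rewards. \citet{shrestha} plan pessimistically over nearest neighbors; they use rewards, assume that the backed-up value function is Lipschitz, and need coverage of all of $\Zs$. Policies that select a demonstration by value and distance are studied by \citet{castellano} and \citet{pan}, with values supplied in the data. What we add is the reward-free reduction, the estimator~\eqref{eq:u} and the matching lower bounds. The estimator matters for the exponent. Its pieces are nonnegative, so a factor $1+1/T$ buys a deviation of order $1/k$ instead of $1/\sqrt k$, and the split by scale prevents a further loss when $\alpha<1$.

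\section{Practical Considerations}

The imitator needs $\gamma$, $L_p$ and the metrics, but not $d$, $c_0$ or $L_\pi$. The functions $G_i$ are explicit. By the triangle inequality and the concavity of $x^\alpha$, they are obtained from $U_t$ by replacing each term $K_tx^\alpha$, where $x=d_\Ss(s,s_{t,j})$, with $\min\{K_tx^\alpha,K2^{i(1-\alpha)}x\}$. Training thus takes $\mathcal O(n^2\log n)$ arithmetic operations and distance evaluations, and acting takes $\mathcal O(n)$.

Our minimax results identify exponents of $n$. We have not optimized the powers of $H$ and $\log n$, which make Theorem~\ref{thm:main} informative only for large samples, and we report no experiments. The hard instances are built on general metric spaces, as in the framework of \citet{maran}. We do not know whether they can be realized in Euclidean spaces of the same dimension. Finally, for experts that are both optimal and Lipschitz, the minimax exponent remains open when $\astar>d/(d+1)$.

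\section{Conclusions}

We have determined when the Lipschitz constant of the policy must appear in the error rate of offline imitation. For an arbitrary Lipschitz expert it must: we computed the worst-case gap of BC exactly and showed that no learner has a better exponent. For an optimal expert it need not: planning to remain near the demonstrations attains the exponent $\min\{\astar/d,1/(d+1)\}$, which is the best possible.

\appendix

\section{General Math}

\begin{lem}\label{lem:omega}
Equation~\eqref{eq:omega} holds for $\gamma L>1$ and $0<x\le1$.
\end{lem}
\begin{proof}
Let $u=\log(1/x)/\log L$, so that $\gamma^u=x^{\alpha(L)}$. The terms with $t\ge u$ sum to $H\gamma^{\lceil u\rceil}$, which lies between $\gamma H\gamma^u$ and $H\gamma^u$. A term with $t<u$ equals $\gamma^u(\gamma L)^{t-u}$, and these terms sum to at most $\gamma^u\gamma L/(\gamma L-1)$.
\end{proof}

The next estimate is a standard covering argument \citep[cf.][Chapter~6]{gyorfi}.

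\begin{lem}\label{lem:nn}
Under Assumption~\ref{ass:dim}, let $z,z_1,\dots,z_m$ be independent with law $\nu_t$. For $1\le k\le m$,
\[
\E[\rho_k(z)]\le c_0(k/m)^{1/d}(1+\log m).
\]
\end{lem}
\begin{proof}
Partition $\Gamma$ at scale $\rho$. If $\rho_k(z)>\rho$, the cell of $z$ contains at most $k$ of the $m+1$ points. At most $k(c_0/\rho)^d$ points lie in such cells. Put $\rho_\circ=c_0(k/m)^{1/d}\ge1/m$. By exchangeability and $d\ge1$,
\[
\mathbb P(\rho_k(z)>\rho)\le\min\{1,(\rho_\circ/\rho)^d\}\le\min\{1,\rho_\circ/\rho\}.
\]
Integrating over $\rho\in(0,1]$ gives the claim.
\end{proof}

\section{Proofs with an Optimal Expert}\label{app:upper}

Here $C$ denotes universal constants. Since $n\ge3$, we have $H\le T\le2H\log n$, $\gamma^T\le1/n$ and $i_{\max}+1\le n$.

\begin{lem}\label{lem:est}
Fix an $(\alpha,K)$-HC function $U:\Ss\to[0,K]$. Let $(z_j,s'_j)_{j\le m}$ be independent, with $z_j\sim\nu_t$ and $s_j'\sim p(\cdot|z_j)$. Define $u_j$ by Equation~\eqref{eq:u}. Then $u_j\ge0$, and:
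\begin{enumerate}
\item[(a)] With probability at least $1-m^2n^{-3}$, we have $u_j\ge pU(z_j)$ for all $j$.
\item[(b)] If $z\sim\nu_t$ is independent of the batch and $j(z)$ is the index of its nearest neighbor, then
\[
\E[u_{j(z)}]\le(1+1/T)\,\mu_{t+1}(U)+Cc_0(1+L_p)KT(\log n)^2m^{-\beta}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
\emph{The pieces.} The function $G_i$ is $K2^{i(1-\alpha)}$-LC, and $0\le G_0\le G_1\le\dots\le U$. Also
\[
U-G_i\le K\sup_{x\ge0}\big(x^\alpha-2^{i(1-\alpha)}x\big)\le K2^{-i\alpha},
\]
because the expression in parentheses is nonpositive for $x\ge2^{-i}$. Together with $f_0\le U\le K$, this gives
\begin{equation}\label{eq:pieces}
0\le f_i\le M_i,\qquad f_i\text{ is }2^iM_i\text{-LC},\qquad
\sum_if_i\le U\le\sum_if_i+Kn^{-\alpha}.
\end{equation}
In particular $u_j\ge0$, and $pf_i$ is $2^iM_iL_p$-LC.

\emph{Part (a).} Condition on $z_1,\dots,z_m$ and fix $i,j,k$. The variables $X_l=f_i(s'_l)/M_i$, $l\in N_k(j)$, are independent and lie in $[0,1]$. By convexity and $1-e^{-1/T}\ge1/(T+1)$,
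\[
\E e^{-X_l/T}\le1-(1-e^{-1/T})\E X_l\le e^{-\E X_l/(T+1)}.
\]
By Markov's inequality, with probability at least $1-n^{-4}$,
\[
\sum_l\E X_l\le(1+1/T)\sum_lX_l+4(T+1)\log n.
\]
Moreover, $M_i\E X_l=pf_i(z_l)\ge pf_i(z_j)-2^iM_iL_p\rho_k(z_j)$. Hence $B_{i,j,k}\ge pf_i(z_j)$ on this event. There are at most $nm^2$ triples $(i,j,k)$. A union bound and Equation~\eqref{eq:pieces} prove (a).

\emph{Part (b).} Let $j=j(z)$. The triangle inequality gives $\rho_k(z_j)\le2\rho_k(z)$, and $d_\Zs(z_l,z)\le3\rho_k(z)$ for $l\in N_k(j)$. We integrate the next states first and use $3(1+1/T)+2\le8$. For fixed $i$ and $k$ this yields
\begin{equation}\label{eq:B}
\E[B_{i,j(z),k}]\le(1+1/T)\,\mu_{t+1}(f_i)+8M_i\Big(2^iL_p\E[\rho_k(z)]+\frac{T\log n}k\Big).
\end{equation}

Suppose that $2^i\le m^{1/d}$. Put $\bar k=(m2^{-id})^{1/(d+1)}\in[1,m]$ and $k=\lfloor\bar k\rfloor$. Then $2^i(k/m)^{1/d}\le1/\bar k$ and $1/k\le2/\bar k$. By Lemma~\ref{lem:nn}, the last term of Equation~\eqref{eq:B} is at most $16(c_0L_p+T)(\log n)M_i/\bar k$. The quantity
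\[
M_i/\bar k=2K\,(2^i)^{\frac d{d+1}-\alpha}\,m^{-\frac1{d+1}}
\]
is monotone in $2^i\in[1,m^{1/d}]$. Its values at the endpoints are $2Km^{-1/(d+1)}$ and $2Km^{-\alpha/d}$, so it is at most $2Km^{-\beta}$.

If $2^i>m^{1/d}$, the $i$-th summand of $u_j$ is at most $M_i\le2Km^{-\beta}$. Finally, $Kn^{-\alpha}\le Km^{-\beta}$. We sum over the $\mathcal O(\log n)$ values of $i$, using $f_i\ge0$ and $\sum_if_i\le U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By backward induction, $U_t$ takes values in $[0,H]\subseteq[0,K]$ and is $(\alpha,K_t)$-HC. The function $U_{t+1}$ depends only on the batches after $t$, so Lemma~\ref{lem:est} applies to batch $t$ conditionally on it. As $Tm^2\le n^2$, the event
\[
\mathcal G=\{u_{t,j}\ge pU_{t+1}(s_{t,j},a_{t,j})\text{ for all }t,j\}
\]
has probability at least $1-1/n$.

Let $g(s,a)=V^*(s)-Q^*(s,a)\ge0$. Telescoping gives $\sum_t\gamma^t\nu_t(g)=\mu(V^*)-J^{\pi_E}=0$. Almost surely, then, $g$ vanishes at all demonstrated pairs.

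\emph{Step 1: the plan bounds the loss.} We work on $\mathcal G$. Let $\underline U=\min_{t\le T}U_t$, $R=V^*-V^{\pi_I}\le H$ and $\Delta=\sup_s(R(s)-\underline U(s))$. If $\underline U(s)=H$, then $R(s)-\underline U(s)\le0$. Otherwise $\underline U(s)=\Phi_{t,j}(s)$ for the pair $(t,j)$ selected by the imitator. Put $a=a_{t,j}$ and $x=d_\Ss(s,s_{t,j})$. By Equation~\eqref{eq:jensen} and $\gamma L_p^\alpha\le1$,
\[
\gamma\,p\underline U(s,a)\le\gamma\,pU_{t+1}(s,a)\le\gamma u_{t,j}+K_{t+1}x^\alpha.
\]
Proposition~\ref{prop:transfer} gives $g(s,a)\le2Tx^\alpha+2H/n$. Since $K_t=K_{t+1}+2T$,
\[
R(s)=g(s,a)+\gamma\,pR(s,a)\le\underline U(s)+2H/n+\gamma\Delta.
\]
Thus $\Delta\le\max\{0,2H/n+\gamma\Delta\}$, and so $\Delta\le2H^2/n$. This proves the second claim of the theorem.

\emph{Step 2: the plan is small on the expert's states.} Draw $z=(s,a)\sim\nu_t$ independently of the data, and let $j(z)$ be its nearest neighbor in batch $t$. Then
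\[
U_t(s)\le K\rho_1(z)^\alpha+\gamma u_{t,j(z)}.
\]
By Jensen's inequality and Lemma~\ref{lem:nn}, $\E[\rho_1(z)^\alpha]\le2c_0m^{-\alpha/d}\log n$. Lemma~\ref{lem:est}(b) now gives
\[
\E[\mu_t(U_t)]\le\gamma(1+1/T)\,\E[\mu_{t+1}(U_{t+1})]+\mathcal E,\qquad
\mathcal E=Cc_0(1+L_p)T^3(\log n)^2m^{-\beta}.
\]
Unrolling, with $(1+1/T)^T\le e$, we obtain $\E[\mu(U_0)]\le eH(\mathcal E+1/n)$.

\emph{Conclusion.} Outside $\mathcal G$ the gap is at most $H$. Since $0\le\underline U\le U_0$,
\[
\E[J^{\pi_E}-J^{\pi_I}]\le eH(\mathcal E+1/n)+2H^2/n+H/n.
\]
It remains to use $m\ge n/(2T)$, which gives $m^{-\beta}\le2Tn^{-\beta}$, and $T\le2H\log n$.
\end{proof}

\section{Negative Results}

In each construction we draw the instance at random and bound the average gap from below, which suffices. The metric spaces do not depend on the draw, and $n$ is large. We verify Assumption~\ref{ass:dim} with $c_0=4$.

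All constructions begin with the missing-mass device of \citet{rajaraman}. There are $2n$ \emph{initial states}, $\mu$ is uniform on them, and no transition leads to them. Initial state $i$ has an independent uniform label $\sigma_i\in\{\pm1\}$, which determines which of two actions the expert plays there. Given any dataset, the imitator starts from an unseen state with probability at least $1/2$, and the label of that state is still uniform. Therefore
\begin{equation}\label{eq:first}
\mathbb P\big(a_0\ne\pi_E(s_0)\mid\text{data}\big)\ge1/4.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lip}}\label{app:lip}

\paragraph{Upper bound}
Let $\pi_I$ be a deterministic $L_\pi$-LC policy that agrees with the first $\lceil H\log n\rceil$ steps of all demonstrations. One exists, namely the expert. Its error at a state is at most $2L_\pi$ times the distance to the nearest of these demonstrated states. By Lemma~\ref{lem:nn},
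\[
\E[\varepsilon]\le2L_\pi c_0n^{-1/d}(1+\log n)+1/n.
\]
Theorem~\ref{thm:exact}, Equation~\eqref{eq:omega} and Jensen's inequality give the claim.

\paragraph{The instance}
For the lower bound, set
\[
\ell=\Big\lceil\frac{\log n}{d\log\Lambda}\Big\rceil,\quad j=\lceil\sqrt\ell\,\rceil,\quad\eta=\frac1\ell,\quad
h=\frac\eta{1+L_\pi},\quad w=\frac{L_\pi}{1+L_\pi},\quad\kappa=\min\{1,L_p,L_\pi\},
\]
\[
x_k=h\Lambda^{k-\ell},\qquad b_k=\kappa^2\Lambda^{-j}(2\ell^2)^{(k-\ell)/j},\qquad v=\frac{\kappa h\Lambda^{-j}}{4H}.
\]
Let $\Ys$ consist of a sink $o$ and of the points $(k,\sigma)$, with \emph{level} $0\le k\le\ell$ and sign $\sigma=\pm1$. For $k>\ell$, the symbol $(k,\sigma)$ means $o$. The two points of level $k$ are at distance $x_k$, and all other nonzero distances equal $h$. Define a kernel on $\Ys$ by $P(o)=\delta_o$ and
\[
P(k,\sigma)=(1-\eta)\,\delta_{(k+1,\sigma)}+\tfrac\eta2\big(\delta_{(k+j,+1)}+\delta_{(k+j,-1)}\big).
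\]
It is $(1-\eta)\Lambda$-LC. Within a level this follows from $x_{k+1}=\Lambda x_k$. For other pairs it follows from $(1-\eta)\Lambda\ge1$.

The action space is $\Ys$ with metric $L_\pi d_\Ys$. The state space is $\Ys$ with level $0$ replaced by the $2n$ initial states, at mutual distance $x_0$. The expert maps initial state $i$ to $(0,\sigma_i)$ and is the identity elsewhere. It is $1$-LC into $(\Ys,d_\Ys)$, hence $L_\pi$-LC as a policy.

Write $y=\pi_E(s)$. We call $(y,a)$ a \emph{flip} at level $k$ if $y=(k,\sigma)$, $a=(k,-\sigma)$ and $k\le\ell-j$. Draw one more independent uniform sign $\xi$, and define
\[
p(\cdot|s,a)=(1-w)P(y)+wP(a)+B(y,a),\qquad
r(s,a)=-\tfrac\kappa2d_\Ys(y,a)+\xi v\,\mathrm{top}(y).
\]
Here $\mathrm{top}(\ell,\sigma)=\sigma$, and $\mathrm{top}=0$ elsewhere. The signed measure $B(y,a)$ equals $\frac{\eta b_k}2(\delta_{(k+j,-\xi)}-\delta_{(k+j,\xi)})$ for a flip at level $k$, and is zero otherwise. Since $b_k<1$, $p$ is a probability kernel.

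\paragraph{The assumptions hold}
Consider distinct pairs $(y,a)$ and $(y',a')$, and let $D=d_\Ys(y,y')+L_\pi d_\Ys(a,a')$. This is at most the distance between the corresponding state-action pairs. The first two terms of $p$ differ by at most $(1-\eta)L_pD$ in $\wass$. If one of the pairs is a flip at level $k$, then $D\ge\kappa x_k$, and its term $B$ integrates any $1$-LC function to at most $\eta b_kx_{k+j}/2\le\eta L_pD/2$ in absolute value. Hence $p$ is $L_p$-LC. The reward is $1$-LC because $\kappa/2+2v/h\le1$ and $\kappa\le L_\pi$.

The diameter of $\Zs$ is $1/\ell$. Let $\Gamma$ be the graph of $\pi_E$. One set suffices for $\rho\ge1/\ell$. For $x_0\le\rho<1/\ell$, grouping the initial states by label gives $2\ell+3\le4\ell$ sets. For $\rho<x_0\le n^{-1/d}$, we use at most $4n$ singletons. Each count is at most $(4/\rho)^d$.

\paragraph{The gap}
The expert never flips, so the data are independent of $\xi$. Its value function is $V(o)=0$ and
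\[
V(s)=\xi\sigma v_k\quad\text{if }\pi_E(s)=(k,\sigma),\qquad v_k=v\,(\gamma(1-\eta))^{\ell-k}.
\]
Let $g=V-r-\gamma pV$. It vanishes when $a=y$. For a flip from $y=(k,\sigma)$, using $\gamma v_{k+j}\ge v_k$,
\begin{equation}\label{eq:flip}
g(s,a)=\tfrac\kappa2x_k+2w\xi\sigma v_k+\gamma\eta b_kv_{k+j}\ge v_k(\eta b_k+2w\xi\sigma).
\end{equation}
Let $\tau$ be the first time at which the imitator neither plays $\pi_E(s_t)$ nor flips. Telescoping up to $\tau$ gives
\begin{equation}\label{eq:stop}
\E[J^{\pi_E}-J^{\pi_I}]=\E\sum_{t<\tau}\gamma^tg(s_t,a_t)
+\E\Big[\mathbf 1_{\{\tau<\infty\}}\Big(\gamma^\tau V(s_\tau)-\sum_{t\ge\tau}\gamma^tr(s_t,a_t)\Big)\Big].
\end{equation}
At time $\tau$ we have $d_\Ys(y,a)\ge h\Lambda^{-j}$, so the first term of the reward is at most $-2Hv$. The second term never exceeds $v$, and $|V|\le v$. The last parenthesis in Equation~\eqref{eq:stop} is therefore at least $\gamma^\tau(H-1)v\ge\gamma^\tau v_0$.

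Let $\mathcal F_t$ be generated by the labels, the data, the learner's randomness and $s_0,a_0,\dots,s_t,a_t$. Suppose that $t<\tau$ and that step $t$ is a flip at level $k$. So far, the level has strictly increased at each step. The only observed transitions whose likelihood depends on $\xi$ are jumps from a flip at some level $k'$ to level $k'+j\le k$. Such a jump has likelihood $\frac\eta2(1\pm\xi b_{k'})$. By Bayes' rule, $\E[\xi|\mathcal F_t]=\tanh(\sum\pm\operatorname{artanh}b_{k'})$, where the sum runs over these jumps. As $\tanh$ is subadditive on $[0,\infty)$,
\[
\big|\E[\xi|\mathcal F_t]\big|\le\sum_{0\le k'\le k-j}b_{k'}\le\ell\cdot\frac{b_k}{2\ell^2}=\frac{\eta b_k}2.
\]
By Equation~\eqref{eq:flip}, every step before $\tau$ contributes a nonnegative conditional expectation to Equation~\eqref{eq:stop}. A flip at time $0$ contributes at least $\eta b_0v_0$, since $\E[\xi|\mathcal F_0]=0$.

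A wrong first action is either a flip or makes $\tau=0$. By Equation~\eqref{eq:first}, the average gap is at least $\eta b_0v_0/4$. Finally, $v_0\ge v\gamma^\ell/4$, $\gamma^\ell\ge\gamma n^{-\abar/d}$ and $\eta b_0v=e^{-\mathcal O(\sqrt\ell\log\ell)}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:opt}

The theorem follows from the next two lemmas. The first covers the case $\astar\le d/(d+1)$, in which $\gamma L_p>1$.

\begin{lem}
If $\gamma L_p>1$, then $\mathfrak R_n(\mathcal C_{\rm opt})\ge\gamma^2Hn^{-\astar/d}/8$.
\end{lem}
\begin{proof}
Let $x=n^{-1/d}/2$. The state space consists of $[0,1/2]$ and of the $2n$ initial states, which are at distance $x$ from each other and $1/2$ from every point of the interval. The actions are $\pm1$, at distance $x$. From initial state $i$, the reward is $0$, and the next state is $0$ if $a=\sigma_i$ and $x$ otherwise. On the interval, the reward is $-s$ and the next state is $\min\{1/2,L_ps\}$. Assumption~\ref{ass:lip} holds since $L_p>1$.

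The expert plays $\sigma_i$ and then $+1$, and it is optimal. It visits $2n+1$ pairs. These split into three sets for $\rho\ge x$, and into $2n+1\le(4/\rho)^d$ singletons for $\rho<x$. A wrong first action costs $\frac\gamma2\omega_{L_p}(n^{-1/d})$. We conclude with Equations~\eqref{eq:first} and~\eqref{eq:omega}.
\end{proof}

\begin{lem}
For every $L_p>0$, $\mathfrak R_n(\mathcal C_{\rm opt})\ge n^{-1/(d+1)}e^{-\mathcal O(\sqrt{\log n})}$.
\end{lem}
\begin{proof}
\emph{The instance.} Set
\[
h=n^{-\frac1{d+1}},\quad\lambda=\tfrac12\min\{1,L_p\},\quad\ell=\lceil\sqrt{\log n}\,\rceil,\quad
N=\Big\lfloor\frac{h^{-d}}\ell\Big\rfloor,\quad\tau=\frac N{4\ell n},\quad x_k=\lambda h\,n^{k/\ell-1}.
\]
Since $h^{-d}=nh$, we have $h/(8\ell^2)\le\tau\le\lambda h$ for large $n$.

The states are the initial states, which form stage $0$; the points $(k,i)$ with $1\le k\le\ell$ and $1\le i\le N$, which form stage $k$; a sink $o$; and a trap $\dagger$. Distinct states of stage $k$ are at distance $x_k$. The trap is at distance $1/2$ from every other state. All remaining nonzero distances equal $x_\ell=\lambda h$.

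The actions are $\pm1$ (stage $0$), the points $(k,i)$ (stage $k$), $o$, and two special actions $\dagger_{+1},\dagger_{-1}$. Each special action is at distance $1/2$ from every other action. All remaining nonzero distances equal $h$.

Draw a sign $\zeta$ and indices $\theta_1,\dots,\theta_\ell\in\{1,\dots,N\}$, uniformly and independently. The expert plays $\sigma_i$ in initial state $i$, plays $\dagger_\zeta$ in the trap, and elsewhere plays the action with the same name as the state. Define
\[
\Delta(s,a)=\begin{cases}
0&\text{if }a=\pi_E(s),\\
x_k&\text{if }a\ne\pi_E(s)\text{ and both $s$ and $a$ are in stage }k,\\
\lambda h&\text{otherwise.}
\end{cases}
\]
The reward is $-\Delta(s,a)$ outside the trap and $-\frac12\mathbf 1_{\{a\ne\dagger_\zeta\}}$ in it. Thus the expert is optimal, with return $0$.

Each action $(k,\theta_k)$ leads to the trap with probability $\tau$, and no other action does. When the trap is not entered, an action of stage $k<\ell$ leads to $(k+1,\theta_{k+1})$ with probability
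\[
q(s,a)=\lambda\min\{1,\Delta(s,a)/x_{k+1}\},
\]
and otherwise to a uniform state of stage $k+1$. In all other cases the next state is $o$.

\emph{The assumptions hold.} The function $\Delta(\cdot,a)$ varies by at most $x_k$ on stage $k$ and by at most $\lambda h$ overall, so it is $1$-LC. Hence $p$ is $\lambda$-LC in the state. Changing the action moves $p$ by at most $\lambda h+\tau\le L_ph$, and distinct actions are at distance at least $h$. So $p$ is $L_p$-LC. The reward lies in $[-1/2,0]$, so it is also $1$-LC in the state. Changing the action alters it by at most $\lambda h$ if neither action is special, and by at most $1/2$ otherwise. So $r$ is $1$-LC.

The graph of $\pi_E$ splits into two sets for $\rho\ge2h$. It splits into $\ell N+4\le2h^{-d}$ sets for $x_0\le\rho<2h$, and into at most $4n$ singletons for $\rho<x_0\le1/n$. Each count is at most $(4/\rho)^d$.

\emph{A policy that is independent of $(\theta,\zeta)$.} Fix the labels and such a policy, and condition on a wrong first action. Call a step a \emph{slip} if the state and the action are in the same stage $k<\ell$ and $a\ne\pi_E(s)$. For a slip, $q(s,a)=q_0:=\lambda n^{-1/\ell}$. Let $k\le\ell$ be the first time that is not a slip. Then $s_k$ is either the trap or a state of stage $k$. Condition on the history up to and including $a_k$. There are three cases.
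\begin{itemize}
\item The state $s_k$ is the trap. Transitions do not depend on $\zeta$, so the expected reward is at most $-1/4$.
\item The state $s_k$ is in stage $k$ and $a_k\ne\pi_E(s_k)$. As this is not a slip, the reward is $-\lambda h$.
\item The state $s_k$ is in stage $k$ and $a_k=\pi_E(s_k)$. Then $k\ge1$, and $s_k=(k,i)$ was reached by a slip. The likelihood of the history depends on $\theta_k$ only through the factor $q_0\mathbf 1_{\{\theta_k=i\}}+(1-q_0)/N$. Hence $\theta_k=i$ has posterior probability at least $q_0$. The next state is the trap with probability at least $q_0\tau$, and the next reward has expectation at most $-q_0\tau/4$.
\end{itemize}
All rewards are nonpositive. In every case, the conditional expected loss is at least $\gamma^{\ell+1}q_0\tau/4$.

\emph{The data do not reveal $(\theta,\zeta)$.} Let $\mathbb P_0$ be the law of the data when $\tau$ is replaced by $0$. It depends on the labels only. Let $E$ be the event that each state $(k,i)$ is visited at most $2n/N$ times. Under $\mathbb P_0$ these counts are binomial with mean $n/N\ge1/h$. Chernoff's bound gives $\mathbb P_0(E^c)\le\ell Ne^{-n/(3N)}\le1/2$.

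For every $(\theta,\zeta)$, the true probability of a dataset in $E$ is at least $(1-\tau)^{2\ell n/N}\ge1/2$ times its probability under $\mathbb P_0$. The gap is nonnegative, so its average is at least one half of its average over datasets drawn from $\mathbb P_0$ and restricted to $E$. For such data, the learned policy is independent of $(\theta,\zeta)$ and Equation~\eqref{eq:first} holds. The average gap is therefore at least
\[
\frac12\cdot\frac12\cdot\frac14\cdot\frac{\gamma^{\ell+1}q_0\tau}4
\ge\frac{\lambda\,\gamma^{\ell+1}n^{-1/\ell}}{512\,\ell^2}\,h
=n^{-1/(d+1)}e^{-\mathcal O(\sqrt{\log n})}.\qedhere
\]
\end{proof}

\end{document}
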